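# Minimax rates in a periodic errors-in-variables model with heteroscedastic noise: the role of the moments and of the Fourier phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic Berkson model $Y=f(Z)+\xi$, $X=Z+W$, where $X$ is uniform and $W$ has a known ordinary smooth density $g$. The noise $\xi$ is conditionally centered, its law may depend on the covariates, and only its conditional moment of order $q\in(1,2]$ is bounded. We estimate $f^{(d)}$, for bounded $f$, under the mean integrated squared error over Besov balls $B^s_{p,r}$ that are compact in $L^2$, with $s>1/p$ if $d=0$ and $p<2$. We find the minimax rate for every $g$ if $\xi$ depends on the covariates through $Z$ only, and for explicit classes of densities otherwise. The rates are exact, apart from a logarithmic gap at no more than two values of $s$. For $q<2$, the rate known under two moments is unattainable. For $q<2$, $p<2$ and $s$ below an explicit threshold, densities whose Fourier coefficients have identical moduli give different minimax exponents. For $p<2$, the same happens when only the unconditional variance of $\xi$ is bounded.

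## 1 Motivations

We observe $n$ independent copies $(Y_i,X_i)$ of a pair $(Y,X)$ such that
$$Y=f(Z)+\xi,\qquad X=Z+W \pmod 1. \tag{1.1}$$
Here $X$ is uniform on $[0,1)$, and $W$ is independent of $X$ with known density $g$. The target is the derivative $f^{(d)}$, $d\ge0$, of the unknown periodic function $f$.

Chesneau [5] treats (1.1) when the Fourier coefficients of $g$ have moduli of order $|\ell|^{-\delta}$ and $\xi$ is an independent centered noise with finite variance. His wavelet estimator has a mean integrated squared error (MISE) of order at most
$$(\ln n/n)^{2s/(2s+2\delta+2d+1)} \tag{1.2}$$
over $B^s_{p,r}(M)$, provided that $p\ge2$ or $s>(2\delta+2d+1)/p$. No lower bound is proved there. The argument needs the independence of $\xi$ only to ensure that $E(\xi\mid X,Z)=0$ and that $E(\xi^2\mid X,Z)$ is bounded.

We determine what remains of (1.2) when this last condition is weakened. Suppose that $E(|\xi|^q\mid X,Z)$ is bounded for some $q\in(1,2]$, and let $q'=q/(q-1)$.

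- For $p\ge2$, the minimax rate is $n^{-2s/(q'(s+d+\delta)+1)}$. It improves to $n^{-2s/(q'(s+d)+2\delta+1)}$ if the measurement error is nondifferential, that is, if $\xi$ and $X$ are independent given $Z$. Both exponents equal that of (1.2) at $q=2$, and both are smaller for $q<2$.
- For $q<2$ and $p<2$, the moduli of the Fourier coefficients of $g$ need not determine the rate when differential errors are allowed. We construct densities with the same moduli and a continuum of minimax exponents, and we find the smoothness above which this effect disappears.
- For $p<2$, if only $E\xi^2$ is bounded, the same densities again give different exponents, now in the opposite order.

Our lower bounds use noise laws that depend on the covariates. They make no claim about the smaller class of independent noises.

Nonparametric Berkson regression is studied in [6] and, under a noise moment of order greater than two, in [15]. For Gaussian convolution and inverse problems over Besov balls, see [10, 11]. In the Gaussian white noise model, the phases of $g$ can be removed by a unitary transformation of the data. The density deconvolution rates of [12] also involve $g$ only through the decay of the moduli. The effect of having $q<2$ moments is understood for means [3, 4, 8] and for linear regression [18]. The effect of a spatially concentrated variance on the $L^2$ risk appears, for densities, in [1]. To our knowledge, the rates below for $q<2$ and their dependence on the phases are new.

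Sections 2 and 3 fix the framework. Section 4 constructs the estimator, Section 5 states the results, and Section 6 proves them.

## 2 Assumptions and notations

Functions of the covariates are 1-periodic, and $Z$ is read modulo 1. We write $\mathcal F(h)(\ell)=\int_0^1h(x)e^{-2i\pi\ell x}dx$, and $\star$ denotes periodic convolution. The variable $Z$ is uniform and independent of $W$, and $E(f(Z)\mid X)=(f\star g)(X)$.

As in [5], we assume throughout that, for known constants $C_*,c_g,C_g>0$ and $\delta>1$,
$$\|f\|_\infty\le C_*, \tag{2.1}$$
$$c_g(1+\ell^2)^{-\delta/2}\le|\mathcal F(g)(\ell)|\le C_g(1+\ell^2)^{-\delta/2},\qquad \ell\in\mathbb Z. \tag{2.2}$$
Fix known $q\in(1,2]$ and $\sigma>0$, and set
$$\nu=\delta+d,\qquad \gamma=\frac1q-\frac12=\frac12-\frac1{q'},\qquad L=C_*+\sigma .$$

**Classes of noises.** Every noise satisfies $E(\xi\mid X,Z)=0$.

- $\mathcal D_q$ consists of the noises with $E(|\xi|^q\mid X,Z)\le\sigma^q$.
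- $\mathcal N_q$ consists of the noises in $\mathcal D_q$ that are independent of $X$ given $Z$.
- $\mathcal V$ consists of the noises with $E\xi^2\le\sigma^2$.

The independent noises of [5] with variance at most $\sigma^2$ belong to all three classes.

**Classes of densities.** For $t>0$, let
$$\varphi_0(t)=t\ln t,\qquad \varphi_\tau(t)=t^{1-\tau}\quad(0<\tau<1),\qquad \varphi_1(t)=0 .$$
We write $g\in\mathcal G_\tau$ if $\mathcal F(g)(\ell)=a(\ell)e^{i\varphi_\tau(\ell)}$ for $\ell\ge1$, where $a$ is a complex $C^2$ function such that, for some constants $c,C>0$,
$$|a(t)|\ge ct^{-\delta},\qquad |a^{(k)}(t)|\le Ct^{-\delta-k}\qquad(k=0,1,2,\ \ t\ge1/3).$$
The wrapped Laplace densities and the wrapped gamma densities of shape $\delta$ belong to $\mathcal G_1$. Our main examples are
$$g_\tau(x)=1+\frac1{2\zeta(\delta)}\sum_{\ell\ge1}\ell^{-\delta}\cos\big(2\pi\ell x+\varphi_\tau(\ell)\big),\qquad\tau\in[0,1], \tag{2.3}$$
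where $\zeta(\delta)=\sum_{\ell\ge1}\ell^{-\delta}$. Each $g_\tau$ is a density in $\mathcal G_\tau$ with values in $[1/2,3/2]$, and $|\mathcal F(g_\tau)(\ell)|$ does not depend on $\tau$. Series with these phases go back to Hardy and Littlewood; see [20, Chapter V].

We shall refer to four cases, each with its own value of $\tau$.

| Case | Noise class | Density | $\tau$ |
|---|---|---|---|
| (a) | $\mathcal N_q$ | any $g$ satisfying (2.2) | $2\delta+1$ |
| (b) | $\mathcal D_q$ | $g\in\mathcal G_\tau$ | any value in $[0,1]$ |
| (c0) | $\mathcal D_q$ | any $g$ satisfying (2.2) | $0$ |
| (c1) | $\mathcal D_q$ | any $g$ satisfying (2.2) | $1$ |

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $g$, the wavelet and the fixed parameters.

## 3 Wavelets and Besov balls

### 3.1 Periodized Meyer wavelets

Let $\psi$ be a real Meyer wavelet [14]. Its Fourier transform $\hat\psi(t)=\int_{\mathbb R}\psi(x)e^{-2i\pi tx}dx$ is taken to be $C^\infty$ and supported in $1/3\le|t|\le4/3$. The periodized wavelets are given by
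$$\mathcal F(\psi_{j,k})(\ell)=2^{-j/2}\hat\psi(2^{-j}\ell)e^{-2i\pi\ell k2^{-j}},\qquad j\ge0,\quad 0\le k<2^j .$$
Together with the constant function 1, they form an orthonormal basis.

Let $\Psi_{j,k}$ be the periodic function of mean zero with $\Psi_{j,k}^{(d)}=\psi_{j,k}$. Both $\psi^{(d)}_{j,k}$ and $\Psi_{j,k}$ are periodizations of rescaled Schwartz functions, so
$$\|\psi_{j,k}^{(d)}\|_1\lesssim2^{j(d-1/2)},\qquad \sum_k|\Psi_{j,k}|\lesssim2^{j(1/2-d)}. \tag{3.1}$$
For $b\in\mathbb R^{2^j}$ we set $\psi_j^b=\sum_kb_k\psi_{j,k}$. The restriction of $b$ to a set $S$ of indices is $b_S$, and $\|b\|$ is the Euclidean norm.

### 3.2 Besov balls

Let $\beta_j=(\int_0^1h\psi_{j,k})_k$. For $s,M>0$ and $p,r\in[1,\infty]$, the ball $B^s_{p,r}(M)$ is the set of functions $h$ such that
$$\Big|\int_0^1h\Big|+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_j\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^r}\le M .$$
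Let $\mathcal B$ be the set of functions $f$ satisfying (2.1) and $f^{(d)}\in B^s_{p,r}(M)$. From now on, $\beta_j$ refers to $h=f^{(d)}$. We set
$$\alpha=(1/p-1/2)_+,\qquad s'=s-\alpha,$$
and we always assume that
$$\{p\ge2,\ s>0\}\quad\text{or}\quad\{1\le p<2,\ s>\max(\alpha,\,1/p-d)\}. \tag{3.2}$$
This range contains that of [5].

Let $S$ index the $N\ge0$ entries of $\beta_j$ with largest modulus. Then
$$\|\beta_{j,S^c}\|^2\le M^22^{-2js'}(N+1)^{-2\alpha}. \tag{3.3}$$
For $p\ge2$, this follows from Hölder's inequality. For $p<2$, it holds because each entry outside $S$ has modulus at most $(N+1)^{-1/p}\|\beta_j\|_{\ell^p}$.

## 4 Estimators

The construction applies in cases (a), (b) and (c0).

**Deconvolution.** For a real trigonometric polynomial $h$, let
$$Th(x)=\sum_\ell(-2i\pi\ell)^d\,\frac{\mathcal F(h)(\ell)}{\mathcal F(g)(-\ell)}\,e^{2i\pi\ell x}.$$
Since $W$ and $Z$ are independent,
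$$E(Th(X)\mid Z)=(-1)^dh^{(d)}(Z),\qquad\text{hence}\qquad E\big(Y\,Th(X)\big)=\int_0^1f^{(d)}h. \tag{4.1}$$
Set $\rho_{j,N}=\min(1,N2^{-\tau j})$. Proposition 6.1 provides a constant $K$, depending only on $g,d,\tau$ and $\psi$, with the following property. For every unit vector $b\in\mathbb R^{2^j}$ with at most $N\le2^j$ nonzero entries,
$$\|T\psi_j^b\|_2\le K2^{\nu j},\qquad K2^{\nu j}\rho_{j,N}^{1/2}\ge\begin{cases}\|(\psi_j^b)^{(d)}\|_1&\text{in case (a)},\\ \|T\psi_j^b\|_1&\text{in cases (b) and (c0)}.\end{cases} \tag{4.2}$$

**Wavelet coefficient estimators.** Let $j_1=\lfloor\log_2n\rfloor$. For $j\le j_1$ and $1\le N\le2^j$, set
$$\kappa_{j,N}=N\ln\frac{5e2^j}N+4\ln n,\qquad \lambda_{j,N}=LK2^{\nu j}\rho_{j,N}^\gamma\Big(\frac{\kappa_{j,N}}n\Big)^{1/q'},$$
$$y_{j,N}=L\Big(\frac{n\rho_{j,N}}{\kappa_{j,N}}\Big)^{1/q},\qquad \eta_{j,N}=\frac{n\lambda_{j,N}}{\kappa_{j,N}} .$$
For each set $S$ of $N$ indices, fix a $1/2$-net of the unit sphere of $\mathbb R^S$ with at most $5^N$ points. Let $\mathcal E_{j,N}$ be the union of these nets. For $b\in\mathcal E_{j,N}$, define
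$$G_i=Y_i\mathbf 1_{\{|Y_i|\le y_{j,N}\}}T\psi_j^b(X_i),\qquad \hat\beta_{j,N}(b)=\frac1n\sum_{i=1}^nG_i\mathbf 1_{\{|G_i|\le\eta_{j,N}\}} .$$
Let $\tilde\beta_j$ be the vector of least norm such that
$$|\langle b,\tilde\beta_j\rangle-\hat\beta_{j,N}(b)|\le5\lambda_{j,N}\quad\text{for all }N\text{ and all }b\in\mathcal E_{j,N}. \tag{4.3}$$
If there is no such vector, let $\tilde\beta_j=0$.

The truncation of $Y_i$ produces a finite variance. The truncation of $G_i$ is the device of [7] and [5], applied here to sparse linear combinations of coefficients. Reconciling directional estimates as in (4.3) is a standard idea in robust mean estimation [13].

**Thresholding estimator.** Put $\operatorname{pen}_j(0)=0$ and $\operatorname{pen}_j(N)=400\lambda_{j,N}^2$. In the manner of [2, 11], let $\hat S_j$ minimize
$$\|\tilde\beta_{j,S^c}\|^2+3\operatorname{pen}_j(|S|) \tag{4.4}$$
over all sets $S$ of indices. The constant function is treated as one more level, with the tuning of level $j=0$; we leave this level implicit. The estimator $\hat f_d$ is the projection of
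$$\sum_{j\le j_1}\sum_{k\in\hat S_j}\tilde\beta_{j,k}\psi_{j,k}$$
onto the $L^2$ ball of radius $n$. It does not depend on $s,p,r$ or $M$. The nets are exponentially large, so we make no claim of computational efficiency.

## 5 Results

For a noise class $\mathcal C$, let
$$R_n(\mathcal C)=\inf_{\hat h}\ \sup_{f\in\mathcal B,\ \xi\in\mathcal C}E\|\hat h-f^{(d)}\|_2^2,$$
where the infimum is over all estimators. For $u\in[0,1]$, define
$$A(u)=s'+\alpha u,\qquad B_\tau(u)=\nu+\frac u{q'}-\gamma(\tau-u)_+,\qquad \theta_\tau(u)=\frac{2A(u)}{q'\big(A(u)+B_\tau(u)\big)} .$$
The exponent $\theta_\tau(u)$ corresponds to functions with about $2^{uj}$ active coefficients at a level $j$. In all four cases, $B_\tau(1)\ge1/q'$. If $p<2$, we also have
$$q'\big(A(u)+B_\tau(u)\big)\ge q'(s+d-1/p)+2\delta+1>1. \tag{5.1}$$

Let $U_\tau=\{0,\tau\}\cap[0,1)$ if $p<2$, and $U_\tau=\emptyset$ if $p\ge2$. Our rate is
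$$v_n(\tau)=\max\Big(\big\{n^{-\theta_\tau(1)}\big\}\cup\big\{(\ln n/n)^{\theta_\tau(u)}:u\in U_\tau\big\}\Big).$$
We call $s$ *critical* if $\tau>0$ and $s'=2\alpha(\nu-\gamma\tau)$, or if $\tau<1$ and $s'=q'\alpha\nu$. No value is critical when $p\ge2$.

**Theorem 5.1.** *Assume (2.2) and (3.2). In each of the cases (a), (b) and (c1), with $\mathcal C$ the corresponding noise class, there is $c>0$ such that, for $n$ large enough,*
$$R_n(\mathcal C)\ge c\,v_n(\tau).$$

**Theorem 5.2.** *Assume (2.2) and (3.2). In each of the cases (a), (b) and (c0), if $s$ is not critical, there is $C>0$ such that, for $n$ large enough,*
$$\sup_{f\in\mathcal B,\ \xi\in\mathcal C}E\|\hat f_d-f^{(d)}\|_2^2\le C\,v_n(\tau).$$
*If $s$ is critical, the bound holds with $v_n(\tau)\ln n$ in place of $v_n(\tau)$.*

Thus $v_n(\tau)$ is the exact minimax rate in cases (a) and (b) for noncritical $s$, and it is attained adaptively. For $q<2$, $p<2$ and $0<\tau<1$, the formula has three zones:

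- the sparse zone $s'<2\alpha(\nu-\gamma\tau)$, governed by $u=0$;
- the intermediate zone $2\alpha(\nu-\gamma\tau)<s'<q'\alpha\nu$, governed by $u=\tau$;
- the dense zone $s'>q'\alpha\nu$, governed by $u=1$.

The intermediate zone disappears at $q=2$.

**Corollary 5.3.** *Assume (2.2) and (3.2).*

*(i) For every $g$,*
$$R_n(\mathcal N_q)\asymp\begin{cases}n^{-2s/(q'(s+d)+2\delta+1)}&\text{if }s>2\alpha\big(d+(2\delta+1)/q'\big),\\[2pt] (\ln n/n)^{2s'/(q'(s+d-1/p)+2\delta+1)}&\text{if }s<2\alpha\big(d+(2\delta+1)/q'\big).\end{cases}$$

*(ii) If $s'>q'\alpha\nu$, then $R_n(\mathcal D_q)\asymp n^{-2s/(q'(s+\nu)+1)}$ for every $g$.*

*(iii) If $q<2$ and $s'<q'\alpha\nu$, then, for the densities $g_\tau$ of (2.3),*
$$\lim_{n\to\infty}\frac{-\ln R_n(\mathcal D_q)}{\ln n}=\min\Big(\frac{2s'}{q'(s'+\nu-\gamma\tau)},\ \frac{2(s'+\alpha\tau)}{q'(s'+\alpha\tau+\nu)+\tau}\Big).$$
*This exponent is strictly increasing in $\tau\in[0,1]$. Its values at $\tau=0$ and $\tau=1$ are the worst and the best that are possible under (2.2).*

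At $q=2$, part (ii) removes the logarithm from (1.2). Within (3.2), it also replaces the condition $s>(2\nu+1)/p$ of [5] by $s>(2\nu+1)(1/p-1/2)$.

The next result keeps a finite variance but drops the conditional bound.

**Theorem 5.4.** *Assume (2.2) and (3.2), with $p<2$. Let $g\in\mathcal G_\tau$ for some $\tau\in[0,1]$, and set*
$$\vartheta_\tau=\min\Big(\frac{2s'}{2s'+2\nu+\tau},\ \frac{2(s-\alpha\tau)}{2(s-\alpha\tau)+2\nu+1}\Big).$$
*Then, for $n$ large enough,*
$$n^{-\vartheta_\tau}\lesssim R_n(\mathcal V)\lesssim(\ln n)^2\,n^{-\vartheta_\tau}.$$

The exponent $\vartheta_\tau$ is strictly decreasing in $\tau$. For $s>(2\nu+1)/p$, it equals the exponent of (1.2) only when $\tau=0$. In particular, it is smaller for Laplace errors.

For example, take $\delta=2$, $d=0$, $p=1$, $s=3/2$ and $g=g_\tau$.

| Noise class | $\mathcal D_2$ | $\mathcal N_{4/3}$ | $\mathcal D_{4/3}$ | $\mathcal V$ |
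|---|---|---|---|---|
| Minimax exponent | $1/3$ | $3/11$ | $2/(12-\tau)$ | $2/(6+\tau)$ |

The phases matter because convolution with $g_\tau$ spreads a wavelet of width $2^{-j}$ over a width $2^{-\tau j}$. A widely spread signal has a small amplitude, so rare large values of $\xi$ can hide it. A concentrated signal can instead be hidden by a concentrated variance. In $\mathcal N_q$, the outliers pass through the same convolution as the signal, and the phases do not affect the exponent.

**Conclusion and perspectives.** For noise that may depend on the covariates, the order 2 of the conditional moment behind (1.2) cannot be lowered. Below that order, (2.2) need not describe the difficulty of the problem. Two questions remain open here: the exact rate over $\mathcal D_q$ for an arbitrary sequence of phases, and adaptation to an unknown $q$.

## 6 Proofs

Throughout, $n$ is assumed large enough.

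### 6.1 Auxiliary results

**Proposition 6.1.** *Let $g\in\mathcal G_\tau$ and $\omega_j(x)=(1+2^{\tau j}\operatorname{dist}(x,\mathbb Z))^{-2}$. There are real numbers $x_j$ such that*
$$2^{\nu j}|(\Psi_{j,k}\star g)(x)|+2^{-\nu j}|T\psi_{j,k}(x)|\lesssim2^{\tau j/2}\,\omega_j(x-x_j-k2^{-j}). \tag{6.1}$$
*Moreover, (4.2) holds in each of the cases (a), (b) and (c0).*

**Proof of Proposition 6.1.** By translation we may take $k=0$. For $\ell\ge1$ we have $1/\mathcal F(g)(-\ell)=e^{i\varphi_\tau(\ell)}/\overline{a(\ell)}$. Hence $2^{\nu j}\Psi_{j,0}\star g$ and $2^{-\nu j}T\psi_{j,0}$ both have the form
$$2\operatorname{Re}\sum_{\ell\ge1}2^{-j/2}\chi_j(2^{-j}\ell)\,e^{i\varphi_\tau(\ell)+2i\pi\ell x},$$
where $\chi_j$ is supported in $[1/3,4/3]$ and bounded in $C^2$ uniformly in $j$.

Let $\Lambda=2^{(1-\tau)j}$. Let $x_j=-j\ln2/(2\pi)$ if $\tau=0$, and $x_j=0$ otherwise. Then $\varphi_\tau(2^jt)=\Lambda\varphi_\tau(t)-2\pi2^jx_jt$. By Poisson summation, the sum over $\ell$ equals
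$$2^{j/2}\sum_{l\in\mathbb Z}I\big(2^j(x-x_j+l)\big),\qquad I(y)=\int\chi_j(t)e^{i(\Lambda\varphi_\tau(t)+2\pi yt)}dt .$$

Van der Corput's lemma [17, Chapter VIII, §1.2] states that $|\int\chi e^{i\Theta}|\lesssim\Lambda^{-1/2}(\|\chi\|_\infty+\|\chi'\|_1)$ on an interval where the real phase satisfies $|\Theta''|\gtrsim\Lambda$. It gives $|I(y)|\lesssim\Lambda^{-1/2}$ for $\tau<1$. This bound is trivial for $\tau=1$.

If $|y|\ge C_0\Lambda$ with $C_0$ large, the first derivative of the phase is at least $|y|$ in modulus, and the next two are $O(|y|)$. Two integrations by parts then give $|I(y)|\lesssim y^{-2}$. Altogether,
$$|I(y)|\lesssim\Lambda^{-1/2}(1+|y|/\Lambda)^{-2}.$$
Summing over $l$ proves (6.1).

The first inequality in (4.2) follows from (2.2) and Parseval's identity. It implies $\|T\psi^b_j\|_1\lesssim2^{\nu j}$, which settles case (c0). In case (b), we also use (6.1), $\int_0^1\omega_j\lesssim2^{-\tau j}$ and $\sum_k|b_k|\le\sqrt N$, which give
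$$\|T\psi_j^b\|_1\lesssim2^{\nu j}(N2^{-\tau j})^{1/2}.$$
In case (a), (3.1) gives $\|(\psi_j^b)^{(d)}\|_1\lesssim\sqrt N\,2^{j(d-1/2)}=2^{\nu j}\rho_{j,N}^{1/2}$. ∎

**Proposition 6.2.** *In cases (a), (b) and (c0), with probability at least $1-4n^{-3}$,*
$$\|(\tilde\beta_j-\beta_j)_S\|^2\le\operatorname{pen}_j(|S|)\quad\text{for all }j\le j_1\text{ and all }S. \tag{6.2}$$

**Proof of Proposition 6.2.** Fix $j$, $N$ and $b\in\mathcal E_{j,N}$, and omit the subscripts $j,N$. We have $E(|Y|^q\mid X,Z)\le L^q$. By (4.1),
$$\langle b,\beta_j\rangle-EG_1=E\big(Y\mathbf 1_{\{|Y|>y\}}T\psi_j^b(X)\big).$$
In case (a), $Y$ and $X$ are independent given $Z$, so $T\psi_j^b(X)$ may be replaced here by $(-1)^d(\psi_j^b)^{(d)}(Z)$. In all three cases, (4.2) therefore yields
$$|\langle b,\beta_j\rangle-EG_1|\le L^qy^{1-q}K2^{\nu j}\rho^{1/2}=\lambda .$$
It also yields
$$EG_1^2\le L^qy^{2-q}K^22^{2\nu j}=n\lambda^2/\kappa,\qquad\text{so}\qquad E\big(|G_1|\mathbf 1_{\{|G_1|>\eta\}}\big)\le EG_1^2/\eta\le\lambda .$$
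After centering, the variables $G_i\mathbf 1_{\{|G_i|\le\eta\}}$ are bounded by $2\eta$. Bernstein's inequality gives
$$P\big(|\hat\beta(b)-\langle b,\beta_j\rangle|>5\lambda\big)\le2\exp\Big(-\frac{9n\lambda^2}{2(n\lambda^2/\kappa+2\eta\lambda)}\Big)\le2e^{-\kappa}.$$

We have $|\mathcal E_{j,N}|\le(5e2^j/N)^N=e^\kappa n^{-4}$, and there are at most $2n$ pairs $(j,N)$. So, with probability at least $1-4n^{-3}$, every $\beta_j$ satisfies the constraints (4.3). On this event, $|\langle b,\tilde\beta_j-\beta_j\rangle|\le10\lambda_{j,N}$ for all $b\in\mathcal E_{j,N}$. The norm of a vector is at most twice its largest inner product with a point of a $1/2$-net, and (6.2) follows. ∎

**Proposition 6.3.** *For any nonnegative penalty satisfying (6.2), the minimizer of (4.4) obeys*
$$\|\tilde\beta_{j,\hat S_j}-\beta_j\|^2\le8r_j,\qquad r_j=\min_S\big\{\|\beta_{j,S^c}\|^2+\operatorname{pen}_j(|S|)\big\}.$$

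**Proof of Proposition 6.3.** Omit $j$ and fix $S$. Write $\pi=\operatorname{pen}(|S|)$ and $\hat\pi=\operatorname{pen}(|\hat S|)$. Minimality in (4.4), followed by (6.2), gives
$$\|\tilde\beta_{S\setminus\hat S}\|^2+3\hat\pi\le\|\tilde\beta_{\hat S\setminus S}\|^2+3\pi\le2\|\beta_{S^c}\|^2+2\hat\pi+3\pi .$$
Using (6.2) again,
$$\|\tilde\beta_{\hat S}-\beta\|^2\le\hat\pi+\|\beta_{S^c}\|^2+2\|\tilde\beta_{S\setminus\hat S}\|^2+2\pi\le5\|\beta_{S^c}\|^2+8\pi .\qquad∎$$

**Proposition 6.4.** *Let $f\in\mathcal B$. Let $B$ be continuous and piecewise affine on $[0,1]$, with $B(1)>0$ and with $\Gamma=A+B$ strictly increasing. Let $\mu$ be the minimum of $A/\Gamma$ on $\{\Gamma>0\}$. Let $0<\varepsilon<1/2$, and suppose that*
$$\operatorname{pen}_j(\lfloor2^{uj}\rfloor)\lesssim z\,\varepsilon^22^{2jB(u)}\qquad\text{for all }j\le j_1\text{ and }u\in[0,1].$$

*(i) If $z=1$, then $\sum_{j\le j_1}r_j\lesssim\varepsilon^{2\mu}\ln n$. The factor $\ln n$ can be dropped if $A/\Gamma$ has a unique minimizer on $\{\Gamma>0\}$.*

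*(ii) Let $J=\log_2(1/\varepsilon)/\Gamma(1)$. If $u=1$ is the unique minimizer and $z=1+(1-u)j+|j-J|$, then $\sum_{j\le j_1}r_j\lesssim\varepsilon^{2\mu}$.*

**Proof of Proposition 6.4.** Put $D=\log_2(1/\varepsilon)$. Define $\Phi$ on $[0,\infty)$ in three ranges.

- If $t\Gamma(1)\le1$, let $u(t)=1$ and $\Phi(t)=1-tB(1)$.
- If $t\Gamma(0)\le1\le t\Gamma(1)$, let $u(t)$ solve $t\Gamma(u)=1$, and let $\Phi(t)=tA(u(t))$.
- If $t\Gamma(0)\ge1$, let $\Phi(t)=ts'$.

Take $t=j/D$. In the first two ranges, let $S$ index the $\lfloor2^{u(t)j}\rfloor$ largest coefficients; in the first range these are all the coefficients. In the third range, let $S=\emptyset$. When $z=1$, (3.3) gives
$$r_j\lesssim2^{-2D\Phi(j/D)}. \tag{6.3}$$

The function $\Phi$ does not depend on $\varepsilon$. It is continuous, has finitely many affine pieces and tends to infinity. It decreases strictly in the first range, equals $(A/\Gamma)(u(t))$ in the second, and increases strictly in the third. Hence $\min\Phi=\mu$, which proves the first claim of (i).

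If the minimizer is unique, $\Phi$ has a unique minimizer $t_*$, and $\Phi(t)\ge\mu+c|t-t_*|$ for some $c>0$. Then $r_j\lesssim\varepsilon^{2\mu}2^{-2c|j-Dt_*|}$, and summation completes the proof of (i).

In (ii) we have $Dt_*=J$. The slopes of $\Gamma$ are positive, so in the second range
$$(1-u(t))j\lesssim j\big(\Gamma(1)-\Gamma(u(t))\big)=\Gamma(1)(j-J).$$
Thus (6.3) holds with the extra factor $1+|j-J|$, and the sum is still $O(\varepsilon^{2\mu})$. ∎

The next proposition adapts the rare-outlier construction for means [3, 8] to the model (1.1).

**Proposition 6.5.** *Let $\mathcal H\subset\mathcal B$ be finite, with $|\mathcal H|\ge16$. Suppose that the $d$-th derivatives of its elements are $\Delta$-separated in $L^2$, and that $\|f\|_\infty\le\sigma/8$ on $\mathcal H$. There is $c_1>0$, depending only on $q$ and $\sigma$, with the following property. If $0<H\le\sigma/8$ and*
$$nH^{q'-2}\max_{f\in\mathcal H}\|f\star g\|_2^2\le c_1\ln|\mathcal H|, \tag{6.4}$$
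*then:*

*(i) $R_n(\mathcal N_q)\ge\Delta^2/8$, provided that $\|f\|_\infty\le H$ on $\mathcal H$;*

*(ii) $R_n(\mathcal D_q)\ge\Delta^2/8$, provided that $\|f\star g\|_\infty\le H$ on $\mathcal H$.*

**Proof of Proposition 6.5.** Define $y_0$ by $2Hy_0^{q-1}=(\sigma/4)^q$, so that $y_0\ge2H$. For $|t|\le H$, let $Q_t$ be the law on $\{-y_0,0,y_0\}$ with
$$Q_t(\{\pm y_0\})=(H\pm t/2)/y_0 .$$
It has mean $t$ and $q$-th absolute moment $(\sigma/4)^q$, and it is affine in $t$. Its Kullback–Leibler divergence from $Q_0$ satisfies
$$\mathrm{KL}(Q_t,Q_0)\le\chi^2(Q_t,Q_0)=\frac{t^2}{2Hy_0}\lesssim t^2H^{q'-2}.$$
For $f\in\mathcal H$, write $m=f\star g$.

For (i), draw $Y$ from $Q_{f(Z)}$ given $(X,Z)$. Then $\xi=Y-f(Z)$ belongs to $\mathcal N_q$. Since $Q_t$ is affine in $t$, the law of $Y$ given $X$ is $Q_{m(X)}$.

For (ii), let $Y=Y'+Y''$, with $Y'$ and $Y''$ independent given $(X,Z)$. Draw $Y'$ from $Q_{m(X)}$, and let $Y''$ take the values $\pm\sigma/4$ with mean $f(Z)-m(X)$. Then $\xi=Y-f(Z)$ is conditionally centered, and it belongs to $\mathcal D_q$ by Minkowski's inequality. Given $X$ alone, $Y''$ is independent of $Y'$ and has mean zero. Thus the law of $Y$ given $X$ is $Q_{m(X)}$ convolved with a law that does not depend on $f$.

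In both constructions, the divergence of the law of the sample from a fixed law is at most $CnH^{q'-2}\|m\|_2^2$. By (6.4), this is at most $\frac14\ln|\mathcal H|$ if $c_1$ is small. Fano's inequality shows that any test among the elements of $\mathcal H$ has average error probability at least
$$1-\frac{\frac14\ln|\mathcal H|+\ln2}{\ln|\mathcal H|}\ge\frac12 .$$
Apply this to the test that selects the $f^{(d)}$ nearest to a given estimator. When that test errs, the squared error of the estimator is at least $\Delta^2/4$. ∎

**Proposition 6.6.** *Consider case (a), (b) or (c1), and let $u\in U_\tau\cup\{1\}$. For all large $j$ and all small $\varsigma>0$, there is $\mathcal H\subset\mathcal B$ with the following properties. The constants do not depend on $j$ or $\varsigma$.*

1. *$\ln|\mathcal H|\gtrsim j2^{uj}$ if $u<1$, and $\ln|\mathcal H|\gtrsim2^j$ if $u=1$.*
2. *The $d$-th derivatives are $\Delta$-separated, with $\Delta\gtrsim\varsigma2^{-jA(u)}$.*
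3. *$\|f\|_\infty\lesssim\varsigma$ and $\|f\star g\|_2\lesssim\varsigma2^{-j(A(u)+\nu)}$ on $\mathcal H$.*
4. *The number $H=C\varsigma2^{-j(A(u)+\nu-(\tau-u)_+/2)}$ satisfies $H\lesssim\varsigma$. It bounds $\|f\|_\infty$ in case (a), and $\|f\star g\|_\infty$ in the other cases.*

**Proof of Proposition 6.6.** The bound $H\lesssim\varsigma$ follows from $\tau\le2\delta+1$ and (3.2).

*The case $u<1$.* Here $p<2$ and $u\le\tau$. Let $N=2^{\lfloor uj\rfloor}$, $R=2^j/N$ and
$$\beta=\varsigma2^{-js'}N^{-1/p}\asymp\varsigma2^{-j(A(u)+u/2)}.$$
Consider the functions
$$f=\beta\sum_{l=0}^{N-1}\Psi_{j,\,lR+k_l},\qquad(k_l)\in\{0,\dots,R-1\}^N .$$
By (3.1) and (3.2), $\|f\|_\infty\lesssim\beta2^{j(1/2-d)}\le\varsigma$. The Besov norm of $f^{(d)}$ is $\varsigma$. Hence $f\in\mathcal B$ for small $\varsigma$.

A Hamming ball of radius $N/2$ contains at most $2^NR^{N/2}$ words. We can therefore select at least $(R/4)^{N/2}$ words at mutual distances at least $N/2$. Let $\mathcal H$ be the corresponding family. Properties 1 and 2 hold, with $\Delta=\beta\sqrt N$. By (2.2), $\|f\star g\|_2\lesssim2^{-\nu j}\beta\sqrt N$, which completes property 3.

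For property 4, we need a bound of order $\beta2^{j(\tau/2-\nu)}$.

- In case (a), this is the bound on $\|f\|_\infty$ obtained above.
- In case (c1), $N=1$. The function $f\star g$ has $O(2^j)$ nonzero Fourier coefficients, so $\|f\star g\|_\infty\lesssim2^{j/2}\|f\star g\|_2$.
- In case (b), each interval $[l/N,(l+1)/N)$ contains exactly one of the points $t_l=(lR+k_l)2^{-j}$. Since $N\le2^{\tau j}$, we have $\sum_l\omega_j(x-x_j-t_l)\lesssim1$. The bound follows from (6.1).

*The case $u=1$.* We must bound $f$ and $f\star g$ simultaneously, whatever the phases of $g$. As in [9], we use Šidák's inequality [16]: every centered Gaussian vector $(V_l)$ satisfies
$$P\big(\max_l|V_l|\le t\big)\ge\prod_lP(|V_l|\le t).$$

Let $R=2^j$. For $z=(z_\ell,z'_\ell)_\ell\in\mathbb R^{2R}$, set
$$h_z(x)=R^{-1/2}\sum_{\ell=R}^{2R-1}\big(z_\ell\cos2\pi\ell x+z'_\ell\sin2\pi\ell x\big).$$
If $z$ is standard Gaussian, then $h_z(x)$ and $C_g^{-1}R^\delta(h_z\star g)(x)$ are centered Gaussian variables of variance at most 1. Let $\Omega$ be the set of $z$ for which both functions are at most 3 in modulus at $16R$ equispaced points. Its Gaussian measure is at least $0.997^{32R}\ge e^{-R/10}$.

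A trigonometric polynomial of degree at most $2R$ satisfies $\|h'\|_\infty\le4\pi R\|h\|_\infty$. Its supremum norm is therefore at most twice its largest modulus on this grid. Thus, for $z\in\Omega$,
$$\|h_z\|_\infty\le6,\qquad\|h_z\star g\|_\infty\le6C_gR^{-\delta}. \tag{6.5}$$

Any ball of radius $\sqrt R/2$ in $\mathbb R^{2R}$ has Gaussian measure at most
$$(2\pi)^{-R}\,\frac{(\pi R/4)^R}{R!}\le(e/8)^R\le e^{-R}.$$
A maximal $\sqrt R/2$-separated subset of $\Omega$ therefore has at least $e^{9R/10}$ points. For $z$ in this subset, the functions $h_z$ are $8^{-1/2}$-separated in $L^2$.

Let $\mathcal H$ consist of the corresponding functions $f=\varsigma2^{-j(s+d)}h_z$. Since $A(1)=s$ and all frequencies have modulus at least $R$, properties 1 and 2 hold. Properties 3 and 4 follow from (6.5).

Finally, $\|f^{(d)}\|_\infty\lesssim\varsigma2^{-js}$. The wavelet coefficients of $f^{(d)}$ vanish outside the levels $j,j+1,j+2$, where they are $O(\varsigma2^{-j(s+1/2)})$. Hence $\mathcal H\subset\mathcal B$ for small $\varsigma$, for all $p$ and $r$. ∎

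### 6.2 Proofs of the main results

**Proof of Theorem 5.1.** Fix $u\in U_\tau\cup\{1\}$, and take the family of Proposition 6.6. Since $(q'-2)/2=q'\gamma$,
$$nH^{q'-2}\max_{f\in\mathcal H}\|f\star g\|_2^2\lesssim\varsigma^{q'}\,n\,2^{uj}\,2^{-jq'(A(u)+B_\tau(u))}.$$
Let $j$ be the least integer such that $2^{jq'(A(u)+B_\tau(u))}$ is at least $n$ if $u=1$, and at least $n/\ln n$ if $u<1$. Then $j\asymp\ln n$.

For a small fixed $\varsigma$, all the hypotheses of Proposition 6.5 hold, including (6.4). Therefore
$$R_n(\mathcal C)\gtrsim2^{-2jA(u)}\asymp\begin{cases}n^{-\theta_\tau(1)}&\text{if }u=1,\\ (\ln n/n)^{\theta_\tau(u)}&\text{if }u<1.\end{cases}$$
Taking the maximum over $u$ proves the theorem. ∎

**Proof of Theorem 5.2.** We first locate the minimizers of $A/(A+B_\tau)$ on the set where the denominator is positive. If $p\ge2$, then $A$ is constant and $B_\tau$ is strictly increasing, so $u=1$ is the only minimizer.

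If $p<2$, direct differentiation shows that $\theta_\tau'(u)$ has the sign of
$$2\alpha(\nu-\gamma\tau)-s'\quad\text{for }u<\tau,\qquad\qquad q'\alpha\nu-s'\quad\text{for }u>\tau. \tag{6.6}$$
The first number is at most the second. Consequently, the minimizer is unique for noncritical $s$. For every $s$, either $u=1$ is the only minimizer or some minimizer lies in $U_\tau$.

For large $n$, the function $f^{(d)}$ lies in the $L^2$ ball of radius $n$. The final projection then does not increase the loss, and the loss is at most $4n^2$. Propositions 6.2 and 6.3, with (3.3) for the levels $j>j_1$, give
$$E\|\hat f_d-f^{(d)}\|_2^2\lesssim\sum_{j\le j_1}r_j+n^{-2s'}+n^{-1}. \tag{6.7}$$
The last two terms are $O(v_n(\tau))$, by (5.1) and the inequality $B_\tau(1)\ge1/q'$.

For $N=\lfloor2^{uj}\rfloor$, the definition of $\lambda_{j,N}$ gives
$$\operatorname{pen}_j(N)\lesssim2^{2jB_\tau(u)}\big(2^{-uj}\kappa_{j,N}/n\big)^{2/q'}.$$

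Suppose that some minimizer lies in $U_\tau$. We have $2^{-uj}\kappa_{j,N}\lesssim\ln n$. Proposition 6.4(i) thus applies with $B=B_\tau$ and $\varepsilon=(\ln n/n)^{1/q'}$. Since $\varepsilon^{2\mu}\le v_n(\tau)$, this gives the stated bounds.

Suppose instead that $u=1$ is the only minimizer. Take $\varepsilon=n^{-1/q'}$, so that $J\asymp\ln n$. Since
$$J\le2^{uj}+(1-u)j+|j-J|,$$
we obtain $2^{-uj}\kappa_{j,N}\lesssim1+(1-u)j+|j-J|$. As $2/q'\le1$, Proposition 6.4(ii) applies. It gives $\sum_jr_j\lesssim n^{-\theta_\tau(1)}\le v_n(\tau)$. ∎

**Proof of Corollary 5.3.** For (i), apply both theorems in case (a), and use the first sign in (6.6).

For (ii), apply Theorem 5.1 in case (c1) and Theorem 5.2 in case (c0). In both cases the unique minimizer is $u=1$, and
$$\theta_0(1)=\theta_1(1)=\frac{2s}{q'(s+\nu)+1}.$$

For (iii), (6.6) shows that $\theta_\tau$ increases on $[\tau,1]$. By case (b), the exponent is therefore $\min(\theta_\tau(0),\theta_\tau(\tau))$, which is the stated expression. The first term is strictly increasing in $\tau$ because $\gamma>0$. The second equals $\theta_0(\tau)$, which is strictly increasing by (6.6). The last assertion follows from cases (c0) and (c1). ∎

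**Proof of Theorem 5.4.** Let $B(u)=\nu+\min(u+\tau,1)/2$. Since $\alpha>0$, the function $A+B$ is strictly increasing. The ratio $A/(A+B)$ is monotone on $[0,1-\tau]$ and increasing on $[1-\tau,1]$. Its minimum is thus attained at $0$ or at $1-\tau$, and it equals $\vartheta_\tau$.

*Upper bound.* We use the median of means [13]. For $n$ independent copies of a variable $G$, the median of the means of $\lceil32\ln n\rceil$ disjoint blocks of the largest possible common size lies within $C(EG^2\ln n/n)^{1/2}$ of $EG$ with probability at least $1-n^{-4}$.

Let $\tilde\beta_{j,k}$ be this estimator for $G=Y\,T\psi_{j,k}(X)$, whose mean is $\beta_{j,k}$ by (4.1). From (6.1), $\|T\psi_{j,k}\|_\infty^2\lesssim2^{(2\nu+\tau)j}$. Moreover, $T\psi_j^b$ has $O(2^j)$ nonzero Fourier coefficients, so
$$\sum_k|T\psi_{j,k}(x)|^2=\sup_{\|b\|=1}|T\psi_j^b(x)|^2\lesssim2^{(2\nu+1)j}.$$
Since $EY^2\le L^2$, it follows that (6.2) holds with probability at least $1-2n^{-3}$ for
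$$\operatorname{pen}_j(N)=C\,2^{2\nu j}\min(N2^{\tau j},2^j)\,\frac{\ln n}n .$$
Select the coefficients by (4.4) with this penalty, and project as in Section 4. Then (6.7) holds again. Proposition 6.4(i), with $\varepsilon^2=\ln n/n$, gives
$$\sum_{j\le j_1}r_j\lesssim(\ln n/n)^{\vartheta_\tau}\ln n .$$
As $\vartheta_\tau<\min(1,2s')$, the upper bound follows.

*Lower bound.* Fix $u\in\{0,1-\tau\}$. Let $j$ be the least integer with $2^{2j(A(u)+B(u))}\ge n$. Put $N=\lfloor2^{uj}\rfloor$ and $\beta=\varsigma2^{-js'}N^{-1/p}$. For small $\varsigma$, (3.1) and (3.2) show that the functions
$$f_\epsilon=\beta\sum_{k=0}^{N-1}\epsilon_k\Psi_{j,k},\qquad\epsilon\in\{0,1\}^N,$$
belong to $\mathcal B$ and are bounded by $\sigma/8$.

Let $V(x)=c\,2^{\tau j}\omega_j(x-x_j)$, where $c>0$ is a fixed constant so small that $\int_0^1V\le\sigma^2/16$. Use construction (ii) from the proof of Proposition 6.5, but let $Y'$ be conditionally Gaussian with mean $(f_\epsilon\star g)(X)$ and variance $V(X)$. The resulting noise belongs to $\mathcal V$.

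For $k<N$ we have $k2^{-j}\le2^{-\tau j}$, and hence $\omega_j(x-x_j-k2^{-j})\lesssim\omega_j(x-x_j)$. By (6.1), changing one coordinate $\epsilon_k$ gives a divergence between the laws of the sample of at most
$$n\beta^2\int_0^1\frac{(\Psi_{j,k}\star g)^2}{2V}\lesssim n\beta^22^{-(2\nu+\tau)j}\lesssim n\,2^{-2j(A(u)+B(u))}\le1 .$$

Assouad's lemma [19, Theorem 2.12] states that, if neighboring laws on $\{0,1\}^N$ have divergence at most $C$, then the minimax expected Hamming loss is at least $Ne^{-C}/4$. By orthonormality of the $\psi_{j,k}$,
$$R_n(\mathcal V)\gtrsim N\beta^2\asymp2^{-2jA(u)}\asymp n^{-A(u)/(A(u)+B(u))}.$$
Taking the larger of the bounds for the two values of $u$ completes the proof. ∎
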